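# Partial restoration of gray levels using the chiral Potts spin-glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the chiral $q$-state Potts spin-glass can restore a gray level modulo a divisor of $q$, for instance its last binary digit, while learning nothing else about it. The smoothing term is switched off throughout. For the Gaussian infinite range model in equilibrium the answer is no, for every $q$, temperature and field. We prove that the isotropic ansatz is exact, replica symmetry breaking included, and obtain a scalar Parisi formula with ferromagnetic bias. In two dimensions the answer can be yes. For every chain of divisors $d_1|\cdots|d_k$ of $q$ we construct a periodically decorated square lattice with identical bonds which, on the Nishimori line, in zero field and with known boundary pixels, has successive phases restoring exactly the residues modulo $d_1,\dots,d_k$.

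## Introduction

Bayesian image restoration is a problem of equilibrium statistical mechanics, with the received data as quenched disorder. Carlucci and Inoue [1] treated pictures with $q$ gray levels by transmitting differences of pixels and decoding with the gauge-invariant Potts glass of Nishimori and Stephen [2]. This model has a magnetization and an overlap for each harmonic $r=1,\dots,q-1$. Their mean field solution, given for $q=3$, assumes *isotropy*, that is, independence of $r$.

For prime $q$, a symmetry exchanges all harmonics. For the eight-level pictures simulated in [1], no symmetry relates $r=1,2,4$. Order in $r=4$ alone would mean that the receiver knows whether each gray level is even or odd, but not whether the pixel is dark or bright. Can noise that treats all wrong levels alike produce such a partial restoration, and which residues can it select? This question does not seem to have been asked.

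In the mean field theory, isotropy has remained an assumption. Nishimori [3] recently adopted it in a replica analysis of the biased model, and raised the question of excluding $r$-dependent solutions. Yang, Wee and Fan [4] proved a formula on the Nishimori line with a separate order parameter for each harmonic. Bates and Sohn [5], Chen [6] and Issa [7] obtained symmetric order parameters for balanced, corrected and permutation-invariant models. These results need a symmetry that the chiral model lacks, and they do not determine the direction of a spontaneous magnetization.

For short range systems, the nearest results concern polar codes, where combining channels can produce one that reveals only a coset [8,9]. Nasser [10] restricted the possible subgroups for symmetric channels, and reported simulations suggesting that no intermediate subgroup arises in the polarization of the $q$-ary symmetric channel. We use more general networks and obtain every subgroup, and every chain of subgroups, as phases of a lattice model.

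In Sec. I we define the model. In Sec. II we solve the infinite range case, using a rotation symmetry of the Parisi recursion to fix the direction of the magnetization. In Sec. III we construct the planar lattices.

## I. The model and the restoration problem

Let $G=\mathbb Z_q$ and $\omega=e^{2\pi i/q}$. Represent the level $k$ by the unit vector
$$e_k=\sqrt{q/(q-1)}\,(\delta_k-1/q)\quad\text{in}\quad V=\Big\{x\in\mathbb R^G:\sum_k x_k=0\Big\}.$$
Then $e_k\cdot e_l=(q-1)^{-1}\sum_{r\ne0}\omega^{r(k-l)}$, so the complex variables of [1] are Fourier coordinates on $V$.

For a picture $\xi\in G^N$, the Gaussian channel delivers
$$J_{ij}=J_0e_{\xi_i-\xi_j}+Jg_{ij},\qquad \tau_i=\tau_0e_{\xi_i}+\tau z_i ,$$
where $g_{ij},z_i$ are independent standard Gaussian vectors in $V$. With the smoothing coupling $\beta_d$ of [1] set to zero, the decoder has partition function
$$Z_N=\sum_{\sigma\in G^N}\exp\Big(\beta_J\sum_{(ij)}J_{ij}\cdot e_{\sigma_i-\sigma_j}+h\sum_i\tau_i\cdot e_{\sigma_i}\Big).\tag{1}$$
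We write $\langle\cdot\rangle$ for the thermal average and $\mathbb E$ for the noise average. By gauge invariance, the law of the errors $\sigma-\xi$ does not depend on $\xi$. We may therefore choose the picture as we please.

The magnetization and the overlap of two replicas are
$$\mathbf m=\frac1N\sum_ie_{\sigma_i-\xi_i},\qquad \mathbf R=\frac1N\sum_ie_{\sigma_i-\sigma_i'},\qquad R_r=\frac1N\sum_i\omega^{r(\sigma_i-\sigma'_i)}.$$
An isotropic magnetization, $\mathbf m=me_0$, means that all $q-1$ nonzero errors are equally frequent. The fraction of pixels correct modulo $d$ is then $1/d+m(1-1/d)$. Thus either all residues are restored better than by chance, or none is.

## II. Mean field solution

Let all pairs interact, with $J_0,J$ replaced by $J_0/N,J/\sqrt N$. Put
$$b=\beta_JJ>0,\qquad\lambda=\beta_JJ_0>0,\qquad a=h\tau_0\ge0,\qquad s=h^2\tau^2 .$$
Consider a step function $Q$ equal to $Q_j$ on $[\zeta_j,\zeta_{j+1})$, where $0=\zeta_0<\dots<\zeta_{K+1}=1$ and $0\le Q_0\le\dots\le Q_K\le1$. Set $v_0=s+b^2Q_0$ and $v_j=b^2(Q_j-Q_{j-1})$. For $x\in V$ define
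$$f_K(x)=\log\sum_ke^{x\cdot e_k},\qquad f_{j-1}(x)=\frac1{\zeta_j}\log\mathbb E\,e^{\zeta_jf_j(x+\sqrt{v_j}z)},$$
where $z$ is standard Gaussian in $V$ and the step $j=0$ is a plain expectation. Let
$$\mathcal P(Q,x)=f_{-1}(x)+\frac{b^2}4\Big(1-2Q_K+\int_0^1Q^2\Big),\qquad P(x)=\inf_Q\mathcal P(Q,x).$$

**Theorem 1.** *For every $q\ge2$ and all parameters as above:*

*(i) The free energy is*
$$\lim_{N\to\infty}\frac1N\mathbb E\log Z_N=F:=\max_{0\le m\le1}\Big\{P\big((\lambda m+a)e_0\big)-\frac{\lambda m^2}2\Big\}.\tag{2}$$

*(ii) Fix $\delta>0$. Except with exponentially small probability under $\mathbb E\langle\cdot\rangle$, the vector $\mathbf m$ is within $\delta$ of some $me_k$ with $m$ a maximizer in (2). If $a>0$, one can take $k=0$.*

*(iii) $\mathbb E\langle|R_r|^2\rangle-\mathbb E\langle|R_{r'}|^2\rangle\to0$ for all $r,r'\neq0$.*

For $a=0$, the index $k$ is the global shift, which differences cannot reveal.

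### The direction of the magnetization

**Lemma 1.** *$P(x)\le P(|x|e_0)$, with equality only if $x=|x|e_k$ for some $k$.*

*Proof.* The functions $f_j$ and $P$ are 1-Lipschitz and invariant under permutations of the coordinates. This settles $q=2$. For $q\ge3$, consider the wedge $\Omega=\{x_0>x_1>x_2\}$ and the generator of rotations
$$\mathcal D=(x_1-x_2)\partial_0+(x_2-x_0)\partial_1+(x_0-x_1)\partial_2 .$$
Strict convexity of the exponential gives $\mathcal Df_K>0$ in $\Omega$.

Since $\mathcal D$ commutes with Gaussian convolution,
$$\mathcal Df_{j-1}(x)=e^{-\zeta_jf_{j-1}(x)}\,\mathbb E\,\big(e^{\zeta_jf_j}\mathcal Df_j\big)(x+\sqrt{v_j}z).$$
The function being averaged is odd under reflection in each wall of $\Omega$. Realize the Gaussian increment by a Brownian motion. By the reflection principle, as in Karlin and McGregor [11], paths that touch a wall contribute zero.

Iterating, we find for $x\in\Omega$
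$$\mathcal Df_{-1}(x)=\mathbb E_x\big[W\,\mathcal Df_K(B_T);\ B_{[0,T]}\subset\Omega\big].\tag{3}$$
Here $T=\sum v_j\le s+b^2$ and $\log W=\sum_j\zeta_j\big(f_j(B^j)-f_{j-1}(B^{j-1})\big)$, where $B^j$ is the position at time $v_0+\dots+v_j$.

We need (3) to be positive uniformly in $Q$. We have $\mathbb EW=1$. Gaussian concentration gives $f_{j-1}(x)\le\mathbb Ef_j(x+\sqrt{v_j}z)+\zeta_jv_j/2$, so $\mathbb E\log W\ge-b^2/2$. Hence
$$\Pr(W<e^{-M})\le(1+b^2/2)/M .$$
On the other hand, $B$ stays in a given small ball around $x$ until time $s+b^2$ with fixed positive probability. Taking $M$ large, we see that (3) is bounded below by a positive constant on compact subsets of $\Omega$, uniformly in $Q$.

If $x_0\ge x_1>x_2$, the flow of $\mathcal D$ moves $x$ into $\Omega$ and preserves $|x|$. It therefore strictly increases $P$. At a maximizer of $P$ on a sphere, the two smallest of any three coordinates must thus coincide. This forces $x=|x|e_k$. ∎

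### The glass in a fixed field

Let $Z_N(x)$ be (1) with the nonrandom part of the exponent replaced by $Nx\cdot\mathbf m$.

**Lemma 2.** *The limit of $N^{-1}\mathbb E\log Z_N(x)$ is at most $P(x)$, with equality for $x\in\mathbb Re_0$.*

We use two known results. Let $\rho$ be a probability measure on the unit ball of $\mathbb R^D$. Let $X(S)$ be a centered Gaussian Hamiltonian on $n$ spins with covariance $n\Xi(O)+n\kappa\operatorname{tr}O$, where $O=n^{-1}\sum_iS_iS_i'^{\mathsf T}$, $\kappa\ge0$, and $\Xi$ is a convex quadratic covariance function.

For a nondecreasing step path $\gamma$ of positive semidefinite matrices, put
$$\Psi(\gamma)=\mathbb E\log\sum_\alpha\nu_\alpha\int e^{w_\alpha\cdot S-S\cdot\gamma_KS/2}\,d\rho(S).$$
Here $\nu_\alpha$ is the Ruelle cascade with parameters $\zeta_j$, and $w$ is Gaussian with $\mathbb Ew_\alpha w_{\alpha'}^{\mathsf T}=\gamma_{\alpha\wedge\alpha'}$. The function $\Psi$ is Lipschitz in $L^1$ and extends to general paths.

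**(A)** (Chen and Mourrat [12, Prop. 8.1], as stated in [13, Thm. 1.1].)
$$\lim_n\frac1n\mathbb E\log\int e^{X-\frac12\operatorname{Var}X}d\rho^{\otimes n}=\inf_p\Big\{\Psi\big(\kappa I+\nabla\Xi(p)\big)+\frac12\int_0^1\Xi(p)\Big\}.$$
The infimum is over nondecreasing positive semidefinite paths with Frobenius norm $|p(u)|\le1$.

**(B)** (Chen and Issa [13, Thm. 1.3].) This functional has a unique minimizer if $\Xi$ is strictly convex and $\kappa$ is replaced by a bounded continuous function $\kappa(u)$ with $\kappa(0)=0$ and slope bounded below by a positive constant.

The proof below borrows the passage from uniqueness to symmetry from [5,6], and the grouping of sites from [14]. Gauge invariance supplies the missing symmetry.

*Proof of Lemma 2.* We may take $N=qn$. Choose a picture consisting of $n$ blocks, each containing every gray level once. Regard a block as one spin $S=q^{-1/2}(e_{\sigma_k})_{k\in G}$ in $\mathbb R^G\otimes V$, of dimension $D=q(q-1)$, with
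$$\rho(S)\propto\exp\sum_kx\cdot e_{\sigma_k-k}.$$

Let $\Pi_0,\Pi_1,\Pi_2$ be the orthogonal projections onto matrices $I\otimes M$, with $M$ respectively scalar, commuting with the cyclic shift, and arbitrary. Each is an average of orthogonal conjugations, so it preserves admissible paths. In Fourier coordinates, $\Pi_1$ retains the diagonal of the partial trace, which gives $|\Pi_1O|^2=|\mathbf R|^2/D$.

The exchange noise has covariance $Nb^2|\mathbf R|^2/2$, up to an irrelevant constant, and the total variance is independent of $\sigma$. Thus (A) applies with
$$\kappa=qs,\qquad\Xi=\tfrac c2|\Pi_1O|^2,\qquad c=qDb^2 .$$
Let $\Phi_j$ be the infimum of $\Psi(\kappa I+cp)+\frac c4\int|p|^2$ over admissible paths in the range of $\Pi_j$. The limit in (A) is $\Phi_1$, and $\Phi_2\le\Phi_1\le\Phi_0$.

For a scalar path $p=QI/D$, the field has variance $s+b^2Q$ per pixel and the recursion factorizes over the block. After restoring the variance term and the normalization of $\rho$, the value per pixel is $\mathcal P(Q,x)$. Here we use the standard representation [15]
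$$f_{-1}(x)=\mathbb E\log\sum_{\alpha,k}\nu_\alpha e^{(x+\sqrt sz+bw_\alpha)\cdot e_k},\qquad \mathbb Ew_\alpha w_{\alpha'}^{\mathsf T}=Q_{\alpha\wedge\alpha'}I.\tag{4}$$
Integration by parts in (4) gives
$$\partial_{Q_j}\mathcal P=\tfrac{b^2}2\,\mathbb E\big\langle(Q_j-e_k\cdot e_{k'})\mathbf 1_{\alpha\wedge\alpha'=j}\big\rangle ,$$
so truncating $Q$ at 1 does not increase $\mathcal P$. Hence $\Phi_0$ corresponds to $P(x)$, which proves the upper bound.

Now let $x\in\mathbb Re_0$. Since $e_0\cdot e_{\sigma-k}=e_k\cdot e_\sigma$, the measure $\rho$ is invariant under $\pi\otimes\pi$ for *every* permutation $\pi$ of $G$. Apply (B) to
$$\Xi=\tfrac c2|\Pi_2O|^2+\varepsilon|O|^2,\qquad\kappa(u)=qs\min(u/\varepsilon,1)+\varepsilon u .$$
The functional is invariant under $\pi\otimes\pi$, so its unique minimizer $p$ is too. A matrix on $V$ commuting with all permutations is scalar, so $\Pi_2p=\Pi_0p$. The perturbation changes the functional uniformly by $O(\varepsilon)$. Therefore $\Phi_0\le\Phi_2+O(\varepsilon)$, and the three infima agree. ∎

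### Proof of Theorem 1

We linearize the bias, as W.-K. Chen did for Ising spins [16]. The nonrandom part of the exponent in (1) is $N(\frac\lambda2|\mathbf m|^2+ae_0\cdot\mathbf m)-\frac\lambda2$. The inequality $|\mathbf m|^2\ge2me_0\cdot\mathbf m-m^2$ and Lemma 2 give the lower bound in (2).

The function $N^{-1}\log Z_N(x)$ is 1-Lipschitz in $x$ and has Gaussian concentration. The bounds of Lemma 2 therefore hold uniformly on compact sets, up to any fixed error, outside an event of exponentially small probability.

Restrict (1) to $\mathbf m=m\mathbf n$, with $m\in[0,1]$ and $|\mathbf n|=1$, and compare it with $Z_N(x)$ at $x=(\lambda m+a)\mathbf n$. Its exponential rate is at most
$$\Sigma(m,\mathbf n)=P\big((\lambda m+a)\mathbf n\big)-\frac{\lambda m^2}2-am(1-e_0\cdot\mathbf n).\tag{5}$$
By Lemma 1, $\max\Sigma=F$. At each maximizer, $m\mathbf n$ has the form stated in (ii), and $x$ lies in $\mathcal A=\bigcup_k\mathbb Re_k$. Since $\mathbf m$ takes polynomially many values, continuity and compactness prove (i) and (ii).

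For (iii), let $A$ be a symmetric traceless operator on $V$ commuting with the shift, so that $e_k\cdot Ae_k=0$. Replace $g_{ij}$ by $(I+\varepsilon A)g_{ij}$, which preserves gauge invariance. The mean free energy $F_N(\varepsilon)$ is convex, and integration by parts gives
$$F_N'(0)=-\tfrac{b^2}2\,\mathbb E\langle\mathbf R\cdot A\mathbf R\rangle .$$

Inserting a scalar path in (A) now gives the upper bound $\mathcal P(Q,x)+O(\varepsilon^2)$, with $w_\alpha$ replaced by $(I+\varepsilon A)w_\alpha$ in (4). The $\varepsilon$-derivative of (4) at zero is
$$-b^2\operatorname{tr}\big(AM(x)\big),\qquad M(x)=\mathbb E\langle Q_{\alpha\wedge\alpha'}e_ke_{k'}^{\mathsf T}\rangle .$$
One further derivative in $x$ or $\varepsilon$ produces only bounded replica averages, uniformly in $Q$.

If $x\in\mathbb Re_l$, then $M(x)$ commutes with the permutations fixing $l$. It is thus a combination of $I$ and $e_le_l^{\mathsf T}$, and the derivative vanishes. Consequently (5) increases by at most $C|\varepsilon|\operatorname{dist}(x,\mathcal A)+C\varepsilon^2$.

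All maximizers of (5) have $x\in\mathcal A$, so compactness gives $\limsup_NF_N(\varepsilon)\le F+o(\varepsilon)$ for both signs of $\varepsilon$. By convexity, $F_N'(0)\to0$. In Fourier coordinates, $\sum_{r\neq0}A_r\mathbb E\langle|R_r|^2\rangle\to0$ whenever $A_r=A_{-r}$ and $\sum A_r=0$. Since $|R_r|=|R_{-r}|$, this is (iii). ∎

## III. Partial restoration in two dimensions

Now set $h=0$ and work on the Nishimori line, where the Gibbs measure is the posterior for a uniform picture. We allow either of two kinds of bond.

- The Gaussian bond $\mathsf G_t$ of Sec. I has $\beta_J=J_0/J^2$ and strength $t=\frac q{q-1}J_0^2/J^2$.
- The discrete bond transmits $\xi_i-\xi_j$ with probability $t\in(0,1)$, and a uniform level otherwise.

Replace each edge of $\mathbb Z^2$ by a copy of a finite series-parallel network $\Gamma$ of identical bonds. The result is a periodic planar lattice, possibly with multiple bonds. In the box $[-n,n]^2$, fix the boundary pixels to their true values and let $\mu_n$ be the Gibbs law of the central pixel. Write $U_H$ for the uniform law on a subgroup $H$.

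**Theorem 2.** *Let $d_1|d_2|\cdots|d_k$ divide $q$, and let $0<\varepsilon<1/2$. For either kind of bond, there are a network $\Gamma$ and open intervals $I_1<\dots<I_k$ such that, for $t\in I_j$, every picture and every $n\ge1$,*
$$\mathbb E\,\mu_n(\sigma_0\equiv\xi_0\bmod d_j)\ge1-\varepsilon,\qquad\mathbb E\,\|\mu_n-\mu_n*U_{d_jG}\|_{TV}\le\varepsilon^n.\tag{6}$$

Thus the residue has long range order, while all further information decays exponentially. For $q=8$, the three bit planes can appear one after another. For $q=15$, one lattice restores only the residue modulo 3, and another only the residue modulo 5.

No other sequences of divisors are possible. A weaker bond can be simulated from a stronger one, so $\mathbb E|\langle\omega^{r\sigma_0}\rangle|^2$ is nondecreasing in $t$. Taking $r=q/d_j$ in (6) then forces $d_j|d_{j+1}$.

### Networks as channels

A network is a channel whose input is the difference of its terminal pixels. Let $\Lambda=(\Lambda_x)_{x\in G}$ be its likelihood ratios with respect to a reference law, with expectation $E$. In all our channels, the law of $\Lambda$ is invariant under shifts and under $x\mapsto-x$. For $\mathsf G_t$ we can take the $\Lambda_x$ to be independent copies of $e^{\sqrt tz-t/2}$, with $z$ standard normal.

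We identify a channel with the law of the posterior $p=\Lambda/\sum_x\Lambda_x$ when the input is 0, and write $E_0$ for this expectation. For shift-invariant $\varphi$,
$$E_0\varphi(p)=E\Big[\frac1q\sum_x\Lambda_x\,\varphi(p)\Big].\tag{7}$$
The channel revealing exactly the coset of $H$ is the constant $p=U_H$.

Series connection ($*$) convolves independent posteriors. Parallel connection ($\|$) multiplies and normalizes them. Both operations are weakly continuous, because $p_0>0$ almost surely. Call a channel *attainable* from $W$ if it is a weak limit of series-parallel networks of copies of $W$. Attainable channels are closed under both operations and under limits.

With $\hat p(r)=\sum_xp_x\omega^{rx}$, define
$$Z_g=E\sqrt{\Lambda_0\Lambda_g}=E_0\sum_x\sqrt{p_xp_{x+g}},\qquad C_r=E_0|\hat p(r)|^2 .$$
The numbers $Z_g$ multiply in parallel, and the $C_r$ multiply in series. Small differences between them can be amplified, in the manner of Moore and Shannon [17] and of [8,9].

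**Lemma 3.** *Let $W$ have strictly positive likelihoods.*

*(a) Let $y\in(0,1)$ differ from all $Z_g$, and let $H$ be generated by $\{g:Z_g>y\}$. A series of $\lceil y^{-K}\rceil$ bundles, each of $K$ parallel copies of $W$, converges to $U_H$ as $K\to\infty$.*

*(b) Suppose $C=\max_{r\ne0}C_r>0$, and let $S$ be the set of maximizers. Then $U_H$ is attainable for $H=\{x:\omega^{rx}=1\text{ for all }r\in S\}$. If $S=G\setminus\{0\}$, every $\mathsf G_t$ is attainable.*

*Proof.* (a) In a bundle, $p_g\le\sqrt{\Lambda_g/\Lambda_0}$, so $E_0p_g\le Z_g^K$. The expected mass of the whole series outside $H$ is at most $\lceil y^{-K}\rceil\sum_{g\notin H}Z_g^K\to0$.

If the character $r$ is nontrivial on $H$, choose $g$ with $Z_g>y$ and $\omega^{rg}\ne1$. Some entry of $p$ is at least $1/q$, so
$$1-|\hat p(r)|^2=\tfrac12\sum_{x,x'}p_xp_{x'}|\omega^{rx}-\omega^{rx'}|^2\ge c\min(p_0,p_g).$$
By (7), a bundle has $1-C_r\ge c'E\min(\Lambda_0,\Lambda_g)$. Chernoff's theorem [18] says that the last expectation is $Z_g^{K+o(K)}$, the optimal exponent being $1/2$ by symmetry. Hence $C_r\to0$ for the series.

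(b) Take $L$ copies in series, with the output law for uniform input as reference. Then $\Lambda_x=1+\sum_{r\ne0}a_r\omega^{rx}$, with $Ea_r=0$ and $Ea_r\bar a_{r'}=C_r^L\delta_{rr'}$. Since $|\hat p(r)|<1$ almost surely, we have $C<1$ and $E|a_r|^3=o(C^L)$.

Put $\lceil tC^{-L}\rceil$ such chains in parallel. By Lyapunov's central limit theorem, the log-likelihoods converge to $Y_x-\frac12EY_x^2$, where $Y$ is centered Gaussian with covariance $t\sum_{r\in S}\omega^{r(x-x')}$. The limiting likelihoods have mean one, so the channels converge too. For $S=G\setminus\{0\}$, the limit is $\mathsf G_{qt}$. In general, it tends to $U_H$ as $t\to\infty$. ∎

### Two networks that detect the smallest prime factor

**Lemma 4.** *Let $q$ be composite, with smallest prime factor $\ell$, and let $t>0$ be small.*

*(a) For $\mathsf G_t*\mathsf G_t$, elements $u$ of order $\ell$ have strictly larger $Z_u$ than all other nonzero elements.*

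*(b) For the triangle $(\mathsf G_T*\mathsf G_t)\,\|\,\mathsf G_t$, with $T$ large depending on $t$, harmonics $r$ of order $\ell$ have strictly larger $C_r$ than all other nonzero harmonics.*

*Proof.* Let $B_x,Y_x$ be the likelihoods of the two weak bonds. For $u\ne0$, of order $d\geq\ell$, put
$$X_{x,0}=B_xY_x-1,\qquad X_{x,1}=B_xY_{x+u}-1 .$$
Call two indices adjacent if their products share a factor. They form cycles $(x,0),(x,1),(x+u,0),\dots$ of length $2d$. Let $c(i,j)$ be 2, 1 or 0 for equal, adjacent or other indices. Then
$$E\prod_\alpha(1+X_{i_\alpha})=\prod_{\alpha<\beta}e^{tc(i_\alpha,i_\beta)} .$$
The $X_i$ are centered, and the joint cumulant of two or more of them is
$$\sum_{\gamma}\prod_{\alpha<\beta}\frac{\big(tc(i_\alpha,i_\beta)\big)^{n_{\alpha\beta}}}{n_{\alpha\beta}!},\tag{8}$$
summed over connected multigraphs $\gamma$ with edge multiplicities $n_{\alpha\beta}$.

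A nonzero term maps $\gamma$ into one of the cycles, with steps $0,\pm1$. If no circuit winds around the cycle, the map lifts to an infinite line. After summation over indices, these terms give $q$ times a sum on the line, which does not depend on $u$. Winding requires at least $2d$ edges.

All Taylor remainders below are controlled by Hölder's inequality. Indeed, $X_i=O(\sqrt t)$ in every $L^p$, and the $1+X_i$ have bounded negative moments.

(a) After relabeling $B$, we have $Z_u=E\sqrt{(1+D_0)(1+D_1)}$, where $D_j=q^{-1}\sum_xX_{x,j}$. Expand in moments and then in cumulants. Through order $t^{2\ell}$, only winding terms depend on $u$. They occur only if $d=\ell$ and $\gamma$ is a simple cycle with $\ell$ vertices of each type. They therefore come from $ED_0^\ell D_1^\ell$, whose coefficient $\binom{1/2}{\ell}^2$ is positive. This proves (a).

(b) Let $L$ be the likelihood vector of the strong bond. By (7), $C_r=q^{-2}E\phi_r(L)$, where
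$$\phi_r(L)=E_{B,Y}\frac{|\sum_x\omega^{rx}B_x(L*Y)_x|^2}{\sum_xB_x(L*Y)_x}.$$
This function is shift invariant, homogeneous of degree one and Lipschitz on the positive orthant.

Take $r$ of order $\ell$ and $r'\ne0$ of another order, and set $\Delta=\phi_r-\phi_{r'}$. Then $\Delta(\delta_x)=0$, because the products $B_xY_x$ are exchangeable. We must show that $E\Delta(L)>0$.

First take the two-point vector $L_{u,\theta}=(1-\theta)\delta_0+\theta\delta_{-u}$. Then
$$\phi_r(L_{u,\theta})=qE\frac{|M_r|^2}{1+M_0},\qquad M_r=\frac1q\sum_x\omega^{rx}\big((1-\theta)X_{x,0}+\theta X_{x,1}\big).$$
Expand the denominator and use (8). By shift invariance, a cumulant containing only one of $M_r,\bar M_r$ vanishes. For $n<2\ell$ there is no winding. The coefficient of $t^n$ is therefore a Laurent polynomial in $\omega^{ru}$, of degree at most $\lceil n/2\rceil$, whose coefficients do not depend on $r$ or $u$.

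For $|j|<\ell$, the sum $\sum_{u\ne0}\omega^{jru}$ is the same for all $r\neq0$. The powers $j=\pm\ell$ first occur at $n=2\ell-1$. They come from a simple path joining $M_r$ to $\bar M_r$ through $2\ell-2$ factors $M_0$. This number is even, so their coefficient is a positive multiple of $\theta^\ell(1-\theta)^\ell$. Since $\sum_{u\neq0}\omega^{\ell ru}=q\mathbf 1_{\ell r=0}-1$, we obtain
$$\sum_{u\ne0}\Delta(L_{u,\theta})=c\,t^{2\ell-1}\theta^\ell(1-\theta)^\ell+O\big(t^{2\ell}\theta(1-\theta)\big),\qquad c>0.\tag{9}$$
The factor $\theta(1-\theta)$ is justified because the remainder vanishes at $\theta=0,1$, and its $\theta$-derivative obeys the same $O(t^{2\ell})$ estimate.

Now let $L$ be random. Since $\Delta$ is Lipschitz and vanishes on the coordinate axes,
$$\Big|\Delta(L)-\sum_{\{x,x'\}}\Delta(L_x\delta_x+L_{x'}\delta_{x'})\Big|\le C'L_{(3)},$$
where $L_{(3)}$ is the third largest entry. Bounding the minimum of three entries by their geometric mean gives $EL_{(3)}=O(e^{-T/3})$.

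For a pair of entries, $\log(L_x/L_{x'})$ is centered normal with variance $2T$. It is independent of $\sqrt{L_xL_{x'}}$, which has mean $e^{-T/4}$. Changing variables to $\theta=L_{x'}/(L_x+L_{x'})$ and using dominated convergence, we find
$$E\Delta(L)=\frac{q\,e^{-T/4}}{2\sqrt{4\pi T}}\left[\int_0^1\sum_{u\ne0}\Delta(L_{u,\theta})\frac{d\theta}{(\theta(1-\theta))^{3/2}}+o(1)\right].$$
By (9), the integral is positive for small $t$. ∎

**Lemma 5.** *Let $W$ have strictly positive likelihoods, not almost surely all equal, whose law is invariant under all permutations of $G$. Then every $U_H$ is attainable from $W$.*

*Proof.* We use induction on $q$. The $C_r$ with $r\ne0$ are equal and positive, so every $\mathsf G_t$ is attainable by Lemma 3(b). The limits $t\to0,\infty$ give $H=G$ and $H=\{0\}$. This settles prime $q$.

For composite $q$, Lemmas 3 and 4 give $U_{H'}$, where $H'$ has order $\ell$, and $U_{H''}$, where $H''=\ell G$. There are two cases.

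If $\ell$ divides $|H|$, then $H\supset H'$. The channel $\mathsf G_1*U_{H'}$ satisfies the hypotheses on $G/H'$.

Otherwise $|H|$ divides $q/\ell$, so $H\subset H''$. The channel $\mathsf G_1\|U_{H''}$ satisfies the hypotheses on $H''$.

In both cases, the network operations are those of a cyclic group of order $q/\ell$, and induction applies. ∎

### Proof of Theorem 2

Put $H_j=d_jG$ and fix a bond strength $t_*$. By Lemma 5, some finite network has $Z_g>1/2$ on $H_j$ and $Z_g<1/2$ elsewhere. By continuity, this persists on an interval $I\ni t_*$, common to all $j$. Lemma 3(a) then gives a sequence of networks $F_j$ converging to $U_{H_j}$ at every $t\in I$.

Choose $t_1<\dots<t_k$ in $I$. For a single bond, $Z_g$ is the same for all $g\ne0$ and strictly decreases with $t$. Lemma 3(a) therefore gives networks $A_j$ converging at $t_i$ to $U_{\{0\}}$ if $i\ge j$, and to $U_G$ if $i<j$. At $t_i$,
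$$\Gamma=(F_1*A_1)\,\|\cdots\|\,(F_k*A_k)\longrightarrow U_{H_1\cap\dots\cap H_i}=U_{H_i}.$$
Given $\eta>0$, we can thus fix a finite $\Gamma$ and intervals $I_i\ni t_i$ on which, with $H=H_i$,
$$\Pr{}_0\big(p(H)\le\tfrac12\big)<\eta,\qquad E\min_{g\in H}\Lambda_g=E_0\min_{g\in H}\frac{p_g}{p_0}>1-\eta.\tag{10}$$
It remains to deduce (6). By gauge invariance, we may take the picture uniform.

*The residue is restored.* We use the Peierls argument for minimum-weight decoding [19]. On each edge of $\mathbb Z^2$, guess the most probable coset of the difference. By (10), wrong guesses are confined to independently occurring edges of probability less than $\eta$. Choose a $G/H$-valued picture $\hat\xi$ that agrees with the boundary and violates the fewest guesses.

The gradient of $\hat\xi-\xi$ is a divergence-free flow on the dual lattice. Its restriction to each connected component $\gamma$ of its support is the gradient of a function vanishing on the boundary. Subtracting that function from $\hat\xi$ affects only $\gamma$. By minimality, at least half the guesses on $\gamma$ are wrong.

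An error at the origin requires such a component surrounding it. There are at most $C^l$ candidates with $l$ edges, so the error probability is at most $\varepsilon'=\sum_{l\ge4}(2C\sqrt\eta)^l$. Since $\mu_n$ is the posterior,
$$\mathbb E\mu_n(\xi_0+H)=\mathbb E\sum_{c\in G/H}\mu_n(c)^2\ge\Big(\mathbb E\max_c\mu_n(c)\Big)^2\ge(1-\varepsilon')^2 .$$

*Nothing else is restored.* We compare with percolation, as in [20]. Reveal the cosets of all pixels of $\mathbb Z^2$. By (10), the possible output laws of an edge now share a common part of mass $1-\eta$. The data can therefore be simulated by revealing each difference independently with probability $\eta$, and nothing otherwise.

Unless revealed edges connect the origin to the boundary, its posterior is uniform on its coset. Such a connection has probability at most $(4\eta)^n$. By convexity, the same bound holds for $\mathbb E\|\mu_n-\mu_n*U_H\|_{TV}$. Taking $\eta$ small proves (6). ∎

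## IV. Conclusions

Without smoothing, partial restoration depends on the geometry of the parity checks. In the Gaussian infinite range model, the equilibrium is isotropic for every $q$, on and off the Nishimori line. On suitably decorated planar lattices, every sequence of residues allowed by monotonicity occurs on that line.

In a phase with $1<d_j<q$, the first harmonic $\langle\omega^{\sigma_0}\rangle$, which the decoder of [1] rounds, is exponentially small. The harmonic $q/d_j$ is nevertheless almost saturated.

Our networks are large, and we give no lower bound on the width of their phases. We have not determined whether partial restoration occurs on the undecorated square lattice, or whether Theorem 1 survives a smoothing term with a Potts source.
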